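# On Stability of Diffusion-Driven Multistage Stochastic Programs, Uniformly in the Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex multistage stochastic programs driven by a time-homogeneous, uniformly elliptic diffusion with bounded Lipschitz coefficients, sampled in $T$ equal steps on $[0,1]$. We assume that the costs grow polynomially and that a decision can be transferred from one path to another at Lipschitz cost, both with a constant $L$. We prove that every nonanticipative approximation at weighted $L^1$-distance $\delta$ in the maximum norm changes the optimal value by at most $\gamma L\delta\log^\gamma(e+1/\delta)$. The constant $\gamma$ depends neither on $T$ nor on the approximation. The bound is optimal up to the logarithm. It cannot be obtained from the nested distance, and it fails if the process is only assumed to have Lipschitz continuous conditional distributions.

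AMS subject classification: 90C15, 90C31, 60J60, 93E20

Key words: stochastic programming, multistage, stability, nonanticipative approximation, diffusion processes

## Introduction

To solve a multistage stochastic program, one usually replaces the data process by a simpler one, for instance by rounding or clustering its paths. This perturbs the data and also removes information. Heitsch, Römisch, and Strugarek (2006) accounted for the second effect by a filtration distance, and the nested distance of Pflug and Pichler (2012) measures both effects at once. Küchler (2008) showed that an ordinary weighted $L^1$-distance suffices, provided that the approximation is nonanticipative and the original process has Lipschitz continuous conditional distributions. This justified the discretizations used in practice.

That justification deteriorates with the number of stages $T$. Küchler's constant comes from a backward recursion and in general grows exponentially in $T$, and the order of his weight grows linearly. In the recent bound of Pflug and Pichler (2026, Theorem 1.6), the stagewise errors add up even for nonexpanding processes. The comparison of nested and Wasserstein distances by Blanchet, Larsson, Park, and Wiesel (2024) also concerns fixed $T$. Yet many models, such as the hourly operation of a storage plant over a year, have thousands of stages because they sample a continuous process finely. In continuous time, Coquet and Toldo (2007) proved convergence of optimal stopping values under adapted approximations. Bartl, Beiglböck, Pammer, Schrott, and Zhang (2025) identified the appropriate topology and treated random walks and Euler schemes. We know of no rate that holds for arbitrary nonanticipative approximations uniformly in $T$.

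This paper gives such a rate and determines its exponent. Let $\boldsymbol\xi$ be an equidistantly sampled, time-homogeneous, uniformly elliptic diffusion with bounded Lipschitz coefficients. Let the program satisfy the growth and calmness conditions of Assumption 1.2 with constant $L$. Then every nonanticipative approximation $\tilde{\boldsymbol\xi}$ at weighted $L^1$-distance $\delta$ satisfies
$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le\gamma L\,\delta\log^\gamma(e+1/\delta),$$
with $\gamma$ independent of $T$. The costs may depend on the whole path, and no regularity of $\tilde{\boldsymbol\xi}$ is required. Remark 1.3 lists classes of programs for which $L$ is independent of $T$ as well.

This estimate lies outside the existing theory for two reasons. Under Lipschitz continuity of the conditional distributions alone, the error need not tend to zero with $\delta$ uniformly in $T$ (Example A.1). Moreover, even for Brownian motion the nested distance can stay bounded away from zero while $\delta\to0$ (Example A.2).

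The proof does not add up stagewise errors. In Theorem 1 we generate, from inaccurate observations, a path that stays near the true one and avoids any prescribed set of very small probability. Its main step is to draw two candidate continuations and keep the better one. The gain from this choice compensates the bias caused by the observation error, up to a superpolynomially small remainder. We then show that an optimal decision performs well along any nearby adapted path that avoids one particular small set. This yields, in Theorem 2, a single decision that is nearly optimal under all approximations simultaneously. The stability estimate is Theorem 3.

Several ingredients are borrowed. The repair of decisions is Küchler's calm modification. The exact simulation of a lagged process is an intertwining in the sense of Rogers and Pitman (1981), and causal filters with a prescribed output law were studied for linear Gaussian models by Freirich, Michaeli, and Meir (2023). Choosing the better of two samples is familiar from Azar, Broder, Karlin, and Upfal (1999). Writing a loss as a sum of Bellman gaps goes back at least to Kakade and Langford (2002); see Bruneel, Schuurmans, and Patrinos (2026) for scenario trees. The time shift in the proof of Theorem 2 also appears in Bartl et al. (2025).

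**Notation and Conventions.** We write $|\cdot|$ for the Euclidean norm. For a path $\xi$ we put $\xi^t=(\xi_0,\dots,\xi_t)$ and $\|\xi\|=\max_t|\xi_t|$. Concatenation is written $\omega z$. A map is *nonanticipative* if its $t$-th component depends only on its arguments up to stage $t$.

The constants $c,C>0$ may change from line to line. They, and a small constant $\varepsilon_0>0$, depend only on the quantities $d,\mu,\sigma,z_0,r$ introduced below. Throughout,
$$0<\varepsilon\le\varepsilon_0,\qquad\lambda=\log(1/\varepsilon),\qquad\varepsilon_k=2^k\varepsilon .$$
A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $Ce^{-c\lambda^2}$. A sum of $\varepsilon^{-C}$ negligible quantities is negligible, and hence at most $\varepsilon^5$.

## 1 Problem Formulation

Let $W$ be a $d$-dimensional Brownian motion and let
$$dZ_u=\mu(Z_u)\,du+\sigma(Z_u)\,dW_u,\qquad Z_0=z_0\in\mathbb R^d .$$

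**Assumption 1.1.** *The coefficients $\mu$ and $\sigma$ are bounded and Lipschitz continuous, and $\sigma\sigma^\top$ is uniformly positive definite.*

The data process is $\boldsymbol\xi_t=Z_{t/T}$, $t=0,\dots,T$. The constraints are
$$x_t\in M_t(x_{t-1},\xi^t)=\{x\in X_t:\ A_{t,0}x+A_{t,1}(\xi^t)x_{t-1}=e_t(\xi^t)\},\qquad x_{-1}=0 .$$
Here $X_t\subset\mathbb R^m$ are polyhedra, and $A_{t,1}$ and $e_t$ are continuous. Recourse is complete: these sets are nonempty for all paths and all $x_{t-1}\in X_{t-1}$, with $X_{-1}=\{0\}$. A vector $x$ satisfying the constraints is *feasible for the path* $\xi$.

The objective $\varphi(x,\xi)$ is continuous, and convex in $x$. The linear case is $\varphi=\sum_t\langle b_t(\xi^t),x_t\rangle$. A *decision* is a nonanticipative Borel map $\xi\mapsto x(\xi)$, and
$$v(\boldsymbol\xi)=\inf\{\mathbb E\,\varphi(x(\boldsymbol\xi),\boldsymbol\xi):\ x(\boldsymbol\xi)\text{ is a.s. feasible for }\boldsymbol\xi\}.$$
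The same formula defines $v$ for any other process.

**Assumption 1.2.** *There are $L>0$, $r\ge0$ and a nonanticipative Borel map $R$ with the following property. For all paths $\omega,\xi$ and every $x$ feasible for $\omega$, the vector $R(x,\omega,\xi)$ is feasible for $\xi$, and*
$$|\varphi(x,\omega)|\le L\max\{1,\|\omega\|\}^{r+1},\tag{1}$$
$$\varphi(R(x,\omega,\xi),\xi)\le\varphi(x,\omega)+L\max\{1,\|\omega\|,\|\xi\|\}^r\|\xi-\omega\|.\tag{2}$$

This assumption concerns deterministic paths only.

**Remark 1.3.** Consider linear costs, and let $B_t$ bound both $|b_t(0)|$ and the Lipschitz constant of $b_t$.

(a) If the constraints are deterministic and imply $\sum_tB_t|x_t|\le L/2$, we may take $R=x$ and $r=0$. Examples with $L$ independent of $T$ are storage operation at bounded rates, swing options with bounded total volume, and optimal stopping.

(b) Suppose $M_t$ is Lipschitz in the Hausdorff distance, with constant $\alpha_1$ in $x_{t-1}$ and $\alpha_2$ in $\xi^t$. Let $R_t$ be the projection of $x_t$ onto $M_t(R_{t-1},\xi^t)$. Then $|R_t-x_t|\le\alpha_2\sum_{j\le t}\alpha_1^j\|\xi-\omega\|$. The factor is bounded in $T$ if $\alpha_1<1$ and $\alpha_2$ are fixed, or if $\alpha_1=1+O(1/T)$ and $\alpha_2=O(1/T)$. If in addition $B_t=O(1/T)$ and feasible vectors satisfy $\|x\|=O(1+\|\xi\|)$, then Assumption 1.2 holds with $r=1$ and $L$ independent of $T$.

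**Definition 1.4.** *An* approximation *of $\boldsymbol\xi$ is a process $\tilde{\boldsymbol\xi}_t=f_t(\boldsymbol\xi^t,U)$, with Borel maps $f_t$ and a random variable $U$ independent of $W$, such that*
$$\delta(\boldsymbol\xi,\tilde{\boldsymbol\xi})=\mathbb E\big[\max\{1,\|\boldsymbol\xi\|,\|\tilde{\boldsymbol\xi}\|\}^r\,\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\big]<\infty .$$

## 2 Continuity of the Transition Densities

Let $Z^y$ be the diffusion started at $y$, with transition densities $p_u(y,v)$ and semigroup $P_u$. We use the following classical estimates. There is $\alpha\in(0,1]$ such that, for $0<u\le4$,
$$C^{-1}u^{-d/2}e^{-C|y-v|^2/u}\le p_u(y,v)\le Cu^{-d/2}e^{-c|y-v|^2/u},\tag{3}$$
$$|p_u(\hat y,v)-p_u(y,v)|+|p_u(y,\hat v)-p_u(y,v)|\le C(\theta/\sqrt u)^\alpha u^{-d/2}e^{-c|y-v|^2/u},\tag{4}$$
$$|\partial_up_u(y,v)|\le Cu^{-1-d/2}e^{-c|y-v|^2/u},\tag{5}$$
where $|\hat y-y|,|\hat v-v|\le\theta\le\sqrt u$ in (4).

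Since $\sigma\sigma^\top$ is Lipschitz, the generator can be written in divergence form with bounded coefficients, and (3) is due to Aronson (1968). The estimate (5) and the first half of (4) are parametrix bounds; see Ladyženskaja, Solonnikov, and Ural'ceva (1968, Chapter IV, §13). The second half of (4) is the interior Hölder estimate (ibid., Chapter III, §10) for the forward equation, combined with (3).

By (3) there is $\kappa\ge2$ such that, with $c$ as in (3) and (4),
$$u^{-d/2}e^{-c|y-v|^2/u}\le Cp_{\kappa u}(\hat y,v)\qquad\text{if }|y-\hat y|\le\sqrt u,\ \kappa u\le4.\tag{6}$$
We also use the standard bounds, for $u\le4$ and $a>0$,
$$\mathbb P\Big[\sup_{u'\le u}|Z^y_{u'}-y|>a\sqrt u\Big]\le Ce^{-ca^2},\qquad\mathbb E\sup_{u'\le4}|Z^y_{u'}-Z^{\hat y}_{u'}|\le C|y-\hat y|.\tag{7}$$

The next proposition gives continuity in *relative* terms.

**Proposition 2.1.** *Put $\gamma_0=3+(2d+2)/\alpha$. For all sufficiently large $\Lambda$, all $u\in(0,2]$ and $|\hat v-v|\le\Lambda^{-\gamma_0}\sqrt u$, the following hold.*

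*(i) If $|v-y|\le\Lambda\sqrt u$, then $|\log p_u(y,\hat v)-\log p_u(y,v)|\le1/\Lambda$.*

*(ii) If $G=P_ug$ with $|g|\le1$, then $|G(\hat v)-G(v)|\le\Lambda^{-1}\bar G(v)+e^{-\Lambda}$. Here $\bar G(v)$ is the average of $|G|$ over the ball of radius $\Lambda\sqrt u$ around $v$.*

*Proof.* By (5), $P'_u=\partial_uP_u$ has norm at most $C/u$ on bounded functions. The semigroup property gives $\partial_u^kP_u=(P'_{u/k})^k$. Consider either of the functions
$$F(u')=p_{u'}(y,\hat v)-p_{u'}(y,v),\qquad F(u')=P_{u'}g(\hat v)-P_{u'}g(v).$$
On $[u/2,2u]$ it satisfies $|F^{(k)}|\le M(Ck/u)^k$ for all $k\ge1$. In the second case $M=2$. In the first case $M=Cu^{-d/2}$, because $p_{u'}(\cdot,v)=P_{u'-u/4}\,p_{u/4}(\cdot,v)$.

Hence, for a small constant $c_1\le1/4$, the Taylor polynomial of $F$ at $u$ of degree $k-1$ has error at most $M2^{-k}$ on $[u-c_1u,u+c_1u]$. By Markov's inequality for polynomials, its derivative on an interval of length $c_1u$ is at most $2k^2/(c_1u)$ times its maximum modulus there. Removing a piece of length $c_1u/(4k^2)$ therefore at most halves that maximum. For either choice of sign we obtain
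$$|F(u)|\le2\sup\{|F(u\pm s)|:\ c_1u/(4k^2)\le s\le c_1u\}+2M2^{-k}.\tag{8}$$

(ii) We have $F(u+s)=\int(p_s(\hat v,w)-p_s(v,w))G(w)\,dw$. Apply (4) and split the integral at $|w-v|=\Lambda\sqrt u$. For $s$ as in (8) and $k=\lceil2\Lambda\rceil$ this gives
$$|F(u+s)|\le C(k\Lambda^{-\gamma_0})^\alpha(k\Lambda)^d\,\bar G(v)+Ce^{-c\Lambda^2}.$$
The assertion follows from (8).

(i) We first note that $p_{u'}(y,v)\le Cp_u(y,v)$ for $u'\in[u/2,u)$. Indeed, with $a=(u-u')/(\kappa-1)$, (3) and (6) give
$$p_{u'}(\cdot,v)=P_{u'-a}\,p_a(\cdot,v)\le CP_{u'-a}\,p_{\kappa a}(\cdot,v)=Cp_u(\cdot,v).$$
Now take $k=\lceil\Lambda^3\rceil$, $s$ as in (8), and $s'=s/\kappa$. By (4) and (6),
$$|F(u-s)|\le\int p_{u-s-s'}(y,w)\,|p_{s'}(w,\hat v)-p_{s'}(w,v)|\,dw\le C(k\Lambda^{-\gamma_0})^\alpha p_{u-s'}(y,v)\le C\Lambda^{-2}p_u(y,v).$$
By (3) we also have $M\le Ce^{C\Lambda^2}p_u(y,v)$. Thus (8) yields $|F(u)|\le p_u(y,v)/(2\Lambda)$. □

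## 3 Tracking

Fix $h\in[\varepsilon^2,1]$ and $N\ge1$ with $Nh\le1$. Let $S_i=Z_{ih}$, $i=0,\dots,N$, and let $\mathbb Q$ be the law of $S$. We define $\mathbb Q(\cdot\mid\omega^i)$ for every $\omega^i$ by means of the transition densities. For $i\ge N$ it is the point mass at $\omega^N$.

A filtration $(\mathcal G_i)$ is *admissible* if $S$ is adapted to it and $S_{i+1}$ has conditional density $p_h(S_i,\cdot)$ given $\mathcal G_i$. A process is *adapted* if it is adapted to an admissible filtration.

We shall generate a path block by block, on levels $k=0,\dots,n$. Level $k$ is designed for observation errors up to $\varepsilon_k$. Put $\beta=6\gamma_0+3$. The parameters of level $k$ are
$$s=\lambda^\beta\varepsilon_k,\qquad D=s^2,\qquad\rho=\lambda^2s,\qquad q=\lceil\lambda^2D/h\rceil,\qquad H=qh .$$
The top level $n$ is the last one with $\rho\le1/2$. Then $n+2\le2\lambda$, and on every level $D\le H\le1$ and $\rho\le\lambda\sqrt H$.

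Let $\nu_y$ be the law of the block $z=(z_1,\dots,z_q)=(Z^y_h,\dots,Z^y_{qh})$, and put
$$f_y(z,v)=\frac{p_D(z_q,v)}{p_{H+D}(y,v)} .$$
Thus $f_y(\cdot,v)\nu_y$ is the law of the block, given that the diffusion is at $v$ a time $D$ after the block ends.

**Lemma 3.1.** *Let $|o-y|\le4\lambda\sqrt H$. Then $f_y(\cdot,o)\le e^{C\lambda^2}$. Under $f_y(\cdot,o)\nu_y$, the events $|z_q-o|>\rho/2$ and $\max_j|z_j-o|>\lambda^4s$ have negligible probability.*

*Proof.* By (3) and $D\ge\varepsilon^2$ we have $f_y(z,o)\le\exp(C\lambda^2-c|z_q-o|^2/D)$. Since $\rho^2/D=\lambda^4$, this settles the bound and the first event. It also settles the second event if $q=1$. If $q>1$, then $\sqrt H\le2\lambda s$, so the second event implies $\max_j|z_j-y|>\lambda^2\sqrt H$. By (7) this has $\nu_y$-probability at most $Ce^{-c\lambda^4}$. □

The following proposition says that two draws based on an inaccurate observation are as good as one draw based on the exact state.

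**Proposition 3.2.** *Let $|b-y|\le2\rho$, and let $g(z,\cdot)=P_HF(z,\cdot)$ for a Borel function $F$ with values in $[0,1]$. Let $(V,O)$ be a random pair such that $V$ has density $p_H(b,\cdot)$. Given $(V,O)$, draw two independent blocks from $f_y(\cdot,O)\nu_y$, and let $z^*$ be the one with the smaller value of $g(\cdot,O)$, the first in case of a tie. Then*
$$\mathbb E\big[g(z^*,V)\,1_{\{|O-V|\le\varepsilon_k\}}\big]\le\int p_H(b,v)\int g(z,v)f_y(z,v)\,\nu_y(dz)\,dv+\mathrm{negl}.$$

*Proof.* We drop the index $y$. Let $I(v)$ be the inner integral on the right, and let $J(v,o)$ be the mean of $g(z^*,v)$ given $O=o$. For two blocks $z,\bar z$ put $G=g(z,\cdot)-g(\bar z,\cdot)$. With $\operatorname{sgn}0=-1$, the selected block satisfies
$$g(z^*,v)=\tfrac12\big(g(z,v)+g(\bar z,v)\big)-\tfrac12\operatorname{sgn}(G(o))\,G(v).$$
Since $f(\cdot,v)\nu$ and $f(\cdot,o)\nu$ are probability measures,
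$$J(v,o)-I(v)=\iint\Big[\big(f(z,o)-f(z,v)\big)f(\bar z,v)-\tfrac12f(z,o)f(\bar z,o)\operatorname{sgn}G(o)\Big]G(v)\,\nu(dz)\nu(d\bar z).\tag{9}$$

Introduce the probability measure and the set
$$d\mathfrak m=p_H(b,v)f(z,v)f(\bar z,v)\,\nu(dz)\nu(d\bar z)\,dv,$$
$$\mathcal B=\{|v-b|\le\lambda\sqrt H,\ |z_q-v|\le\rho,\ |\bar z_q-v|\le\rho\}.$$
By (7) and Lemma 3.1, $\mathfrak m(\mathcal B^c)$ is negligible. If $|v-b|\le\lambda\sqrt H$ and $|o-v|\le\varepsilon_k$, the same lemma shows that the part of (9) outside $\mathcal B$ is negligible.

Take $\Lambda=\lambda^3$ and $\ell=\Lambda^{-\gamma_0}s$. Starting from a point of $\mathcal B$, move $v$ by at most $\ell$. By Proposition 2.1(i), this changes $f(z,v)$ and $f(\bar z,v)$ by a factor of at most $e^{2/\Lambda}$, and the density of $\mathfrak m$ by a factor of at most $2$.

Next apply Proposition 2.1(ii) with $u=(\ell/\Lambda)^2\le H$. The choice of $\beta$ gives $\varepsilon_k=\Lambda^{-\gamma_0}\sqrt u$, so
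$$|G(o)-G(v)|\le\Lambda^{-1}\bar G(v)+e^{-\Lambda},$$
where $\bar G$ is the average of $|G|$ over the ball of radius $\ell$. Moreover,
$$\operatorname{sgn}(G(o))G(v)\ge|G(v)|-2|G(o)-G(v)|.$$
Hence on $\mathcal B$ the integrand of (9) is at most
$$f(z,v)f(\bar z,v)\big(-\tfrac14|G(v)|+2\Lambda^{-1}\bar G(v)+2e^{-\Lambda}\big).$$

For $|v-b|\le\lambda\sqrt H$ we have thus bounded $J(v,o)$, uniformly in $|o-v|\le\varepsilon_k$, by a function of $v$ alone. That function is nonnegative because $J(v,v)\ge0$, so the indicator may be dropped when we integrate it. The remaining $v$ have negligible probability. It follows that the left side of the assertion is at most
$$\int p_H(b,v)I(v)\,dv+\int_{\mathcal B}\big(-\tfrac14|G|+2\Lambda^{-1}\bar G\big)\,d\mathfrak m+\mathrm{negl}.$$
By Fubini's theorem and the bound on the density of $\mathfrak m$,
$$\int_{\mathcal B}\bar G\,d\mathfrak m\le2\int|G|\,d\mathfrak m\le2\int_{\mathcal B}|G|\,d\mathfrak m+\mathrm{negl}.$$
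Since $4/\Lambda\le1/4$, the proof is complete. □

**Theorem 1.** *Let Assumption 1.1 hold, and let $\mathcal A$ be a Borel set with $\mathbb Q(\mathcal A)\le e^{-\lambda^5}$. There is a nonanticipative rule, using an independent random seed, that turns every adapted process $O$ into a process $Y$ with $Y_0=z_0$ and*
$$\mathbb P[Y\in\mathcal A]\le\varepsilon^5,\qquad\mathbb E[1\wedge\|Y-S\|]\le C\lambda^{\beta+4}\big(\varepsilon+\mathbb E[1\wedge\|O-S\|]\big).$$
*The rule does not depend on $O$.*

*Proof.* **Step 1: failure probabilities.** Put $\pi(\omega^i)=\mathbb Q(\mathcal A\mid\omega^i)$ and
$$\theta_k=e^{-(n+2-k)\lambda^3},\qquad\mathcal A_k=\Big\{\omega:\max_{i\le N}\pi(\omega^i)>\theta_{k+1}\Big\}.$$
Then $\pi(z_0)\le\theta_0$. By the maximal inequality for nonnegative martingales,
$$\mathbb Q(\mathcal A_k\mid\omega^i)\le e^{-\lambda^3}\qquad\text{if }\max_{j\le i}\pi(\omega^j)\le\theta_k.\tag{10}$$

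Fix a level $k$. For $\omega=(\omega_0,\dots,\omega_j)$ define $K(b,\omega)=1_{\mathcal A_k}(\omega^N)$ if $j\ge N$, and otherwise
$$K(b,\omega)=\int p_H(b,v)\int K(v,\omega z)f_{\omega_j}(z,v)\,\nu_{\omega_j}(dz)\,dv.\tag{11}$$
This is the probability of ending in $\mathcal A_k$ when the observations are exact and each block is drawn once. In both cases $K(\cdot,\omega)=P_HF$ for some $F$ with values in $[0,1]$.

Integrating (11) against $p_D(\omega_j,b)\,db$ produces $p_{H+D}(\omega_j,v)$, which cancels the denominator of $f$. Backward induction therefore gives
$$\int p_D(\omega_j,b)K(b,\omega)\,db=\mathbb Q(\mathcal A_k\mid\omega),$$
that is, $P_{H+D}F(\omega_j)=\mathbb Q(\mathcal A_k\mid\omega)$. If $|b-\omega_j|\le2\rho$ and $|v-b|\le\lambda\sqrt H$, then $p_H(b,v)\le e^{C\lambda^2}p_{H+D}(\omega_j,v)$ by (3). Hence
$$K(b,\omega)\le e^{C\lambda^2}\mathbb Q(\mathcal A_k\mid\omega)+\mathrm{negl}\qquad\text{if }|b-\omega_j|\le2\rho.\tag{12}$$

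**Step 2: the rule.** Start with $Y_0=z_0$, time $i=1$ and level $k=0$. An *attempt* at time $i\le N$ draws two fresh independent blocks from $f_{Y_{i-1}}(\cdot,O_i)\nu_{Y_{i-1}}$. It selects the block $z$ with the smaller value of $K(O_i,Y^{i-1}z)$. The attempt is accepted if

- (a) $|z_q-O_i|\le\rho$ and $\max_j|z_j-O_i|\le\lambda^4s$, and
- (b) $\pi\le\theta_{k+1}$ on all initial segments of $Y^{i-1}z$.

After acceptance we append $z$ and move to time $i+q$. After rejection we discard $z$, raise the level by one, and make a new attempt at the same time $i$. After a rejection on level $n$ we draw the rest of the path from $\mathbb Q(\cdot\mid Y^{i-1})$. Coordinates beyond $N$ are ignored.

This rule is nonanticipative. By (b), $\mathbb P[Y\in\mathcal A]\le\theta_{n+1}\le\varepsilon^5$.

**Step 3: an adequate level is almost never rejected.** Fix $k$. Let $i_0$ be the time of the first attempt on level $k$, and put $i_l=i_0+lq$. Let $E_l$ be the event that an attempt on level $k$ is made at time $i_l$ and that
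$$|O_j-S_j|\le\varepsilon_k,\qquad|S_j-S_{j'}|\le\lambda\sqrt{|j-j'|h}\qquad\text{for all }j,j'\le i_l.\tag{13}$$
We claim that the probability that $E_l$ occurs and attempt $l$ is rejected, for some $l$, is negligible.

The last block accepted before time $i_l$ belongs to a level at most $k$. It therefore ends within $\rho$ of an observation made at most $q$ steps before $i_l$. On $E_l$ this gives
$$|O_{i_l}-Y_{i_l-1}|\le\rho+2\varepsilon_k+\lambda\sqrt H\le4\lambda\sqrt H .$$
The same holds if no block has been accepted yet. The law of the selected block $z^{(l)}$ is at most twice the law of a single draw. By Lemma 3.1, violations of (a) thus have negligible total probability.

To treat (b), put $G_l=K(S_{i_l},Y^{i_l-1}z^{(l)})1_{E_l}$. If (b) is violated on $E_l$, then $G_l=1$. Now condition on the history up to and including attempt $l$. The event $E_{l+1}$ requires that $E_l$ occurred, that attempt $l$ was accepted, and that $i_{l+1}\le N$. In that case $|S_{i_l}-Y_{i_{l+1}-1}|\le2\rho$, and $S_{i_{l+1}}$ has conditional density $p_H(S_{i_l},\cdot)$. Proposition 3.2 and (11) give
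$$\mathbb EG_{l+1}\le\mathbb E[G_l;\ \text{attempt }l\text{ accepted}]+\mathrm{negl}.$$
Summing over at most $N$ attempts, we obtain
$$\sum_l\mathbb E[G_l;\ \text{attempt }l\text{ rejected}]\le\mathbb EG_0+\mathrm{negl}.$$

On $E_0$ the conditional law of $z^{(0)}$ is at most $e^{C\lambda^2}\nu_{Y_{i_0-1}}$, by Lemma 3.1. If (a) holds, then (12) applies. The path $Y^{i_0-1}$ was built on lower levels, so (10) applies as well. Hence $\mathbb EG_0\le e^{C\lambda^2-\lambda^3}+\mathrm{negl}$, and the claim follows.

**Step 4: the distance.** By (7), the second condition in (13) holds for all $j,j'\le N$ outside a negligible event. Suppose $\|O-S\|\le\varepsilon_n$, and let $k^*$ be the least $k$ with $\|O-S\|\le\varepsilon_k$. Apply Step 3 to every $k$. Outside a negligible event, the level then never exceeds $k^*$.

Each $Y_j$ with $j\ge1$ thus lies in a block accepted at some time $i\le j$ on a level at most $k^*$. On that level, $(j-i)h\le\lambda^2s^2$, and so
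$$|Y_j-S_j|\le\lambda^4s+\varepsilon_{k^*}+\lambda^2s\le3\lambda^{\beta+4}(\varepsilon+2\|O-S\|).$$
If instead $\|O-S\|>\varepsilon_n$, then $1\le4\lambda^{\beta+2}(1\wedge\|O-S\|)$ by the choice of $n$. Taking expectations completes the proof. □

## 4 Calm Decisions

We first consider a control problem for the chain $S$. At stage $i$ an action $a_i$ is chosen from a finite set. The cost $\psi(a,\omega)\in[-1,1]$ is $1$-Lipschitz in the path $\omega$. Define
$$V_N=\psi,\qquad V_i(a^i,\omega^i)=\int p_h(\omega_i,z)\min_{a_{i+1}}V_{i+1}(a^{i+1},\omega^iz)\,dz,\qquad w=\min_{a_0}V_0(a_0,z_0).$$
Let $a^*$ be the nonanticipative Borel control obtained by selecting minimizers, and put $\Psi_i(\omega^i)=V_i(a^{*i}(\omega^i),\omega^i)$. Then $\Psi_i(S^i)$ is a martingale starting at $w$. By backward induction, no adapted control has expected cost below $w$.

Let $\hat V_i(a^i,\omega^i,b)$ be defined like $V_i$, but with $p_h(b,z)$ in place of $p_h(\omega_i,z)$, and put $\hat V_N=\psi$. This is the optimal cost when the past is $\omega^i$ and the chain continues from $b$. Drive two continuations by the same Brownian motion, and use the optimal control of one for the other. By (7),
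$$|\hat V_i(a^i,\omega^i,b)-\hat V_i(a^i,\hat\omega^i,\hat b)|\le C\big(1\wedge(\|\omega^i-\hat\omega^i\|+|b-\hat b|)\big).\tag{14}$$

The control $a^*$ is discontinuous in general. Nevertheless, it tolerates every adapted perturbation that avoids one small set.

**Proposition 4.1.** *There is a Borel set $\mathcal A$ with $\mathbb Q(\mathcal A)\le e^{-\lambda^5}$ such that every adapted process $Y$ with $Y_0=z_0$ satisfies*
$$\mathbb E\,\psi(a^*(Y),Y)\le w+C\lambda^8\big(\varepsilon+\mathbb E[1\wedge\|Y-S\|]\big)+C\lambda^2N\,\mathbb P[Y\in\mathcal A].$$

*Proof.* Let $n'$ be the largest $k$ with $\kappa\varepsilon_k^2\le1$. In Steps 1 and 2 we fix $k\le n'$.

**Step 1: an auxiliary problem.** Suppose the controller also chooses the path $\omega$, and pays the penalty $\chi(y,b)=2\wedge(|b-y|-\lambda\varepsilon_k)^+$ for choosing $y$ when the state is $b$. The recourse functions of this problem are
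$$\Phi_N(a,\omega,b)=\chi(\omega_N,b)+\psi(a,\omega),\qquad\underline\Phi_i(a^i,\omega^i,b)=\inf_{a_{i+1},z}\Phi_{i+1}(a^{i+1},\omega^iz,b),$$
$$\Phi_i(a^i,\omega^i,b)=\chi(\omega_i,b)+\int p_h(b,b')\,\underline\Phi_i(a^i,\omega^i,b')\,db'.$$
They are bounded and upper semicontinuous, hence Borel. We claim that
$$V_i(a^i,\omega^{i-1}b)-\lambda\varepsilon_k\le\Phi_i(a^i,\omega^i,b)\le\chi(\omega_i,b)+\hat V_i(a^i,\omega^i,b).\tag{15}$$

The upper bound follows by backward induction, choosing $z=b'$. For the lower bound, backward induction shows that for every path $\eta$,
$$\Phi_i(a^i,\omega^i,\eta_i)+\sum_{j<i}\chi(\omega_j,\eta_j)\ge V_i(a^i,\eta^i)-\lambda\varepsilon_k .$$
The case $i=N$ holds because $|\psi(a,\omega)-\psi(a,\eta)|\le2\wedge\|\omega-\eta\|$. Taking $\eta^i=\omega^{i-1}b$ proves (15).

From now on we substitute $a=a^*(\omega)$ and omit this argument. Define the gap
$$\Gamma_i(\omega^i,b)=\Phi_i(\omega^i,b)-\underline\Phi_{i-1}(\omega^{i-1},b)\ge0 .$$
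The lower bound in (15) does not involve $\omega_i$, and $a_i^*$ minimizes $V_i$ at $\omega^i$. So (14) and (15) show that both $\Phi_i(\omega^i,b)$ and $\underline\Phi_{i-1}(\omega^{i-1},b)$ are within $\lambda\varepsilon_k+C(1\wedge|b-\omega_i|)$ of $\Psi_i(\omega^i)$.

A superscript $u$ will mean that $P_u$ has been applied in the variable $b$. For $u\le\kappa\varepsilon_k^2$ we obtain
$$|\Phi_i^u(\omega^i,b)-\Psi_i(\omega^i)|+\Gamma_i^u(\omega^i,b)\le C\big(\lambda\varepsilon_k+1\wedge|b-\omega_i|\big),\tag{16}$$
where the second term is absent for $i=0$. Since $P_u$ and $P_h$ commute, $\Phi_i^u=\chi^u+P_h\underline\Phi_i^u$. Therefore, for every adapted $Y$,
$$\Phi_i^u(Y^i,S_i)-\sum_{j=1}^i\Gamma_j^u(Y^j,S_j)+\sum_{j<i}\chi^u(Y_j,S_j)\quad\text{is a martingale.}\tag{17}$$

**Step 2: the exceptional set.** Take $u=\kappa\varepsilon_k^2$ and put
$$A_k(\omega)=\sum_{j=1}^N\Gamma_j^u(\omega^j,\omega_j).$$
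By (16) each summand is at most $C\lambda\varepsilon_k$. Apply (17) with $Y=S$. The terms $\chi^u(S_j,S_j)$ are negligible by (7), and $\Phi^u_i(S^i,S_i)$ is within $C\lambda\varepsilon_k$ of the martingale $\Psi_i(S^i)$. Hence, for all $i\ge1$,
$$\mathbb E\Big[\sum_{j\ge i}\Gamma_j^u(S^j,S_j)\,\Big|\,S^i\Big]\le C\lambda\varepsilon_k .$$
Expand $A_k^l$ over ordered $l$-tuples and condition successively, as in Khas'minskii's lemma. This gives $\mathbb EA_k(S)^l\le l!\,(C\lambda\varepsilon_k)^l$, and so $\mathbb Q(A_k>\lambda^7\varepsilon_k)\le2e^{-c\lambda^6}$. Consequently
$$\mathcal A=\bigcup_{k\le n'}\{A_k>\lambda^7\varepsilon_k\}$$
satisfies $\mathbb Q(\mathcal A)\le e^{-\lambda^5}$.

**Step 3: the perturbed path.** Put $\Delta=1\wedge\|Y-S\|$ and $\tau_{-1}=0$. Let $\tau_k$ be the first $i$ with $|Y_i-S_i|>\varepsilon_k$, and put $\tau_k=N$ if there is none. We use (17) for the scale $\varepsilon_k$ between $\tau_{k-1}$ and $\tau_k$, now with $u=\varepsilon_k^2$.

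For $1\le j<\tau_k$, the estimates (3) and (6) together with $\Gamma_j\ge0$ give
$$\Gamma_j^{\varepsilon_k^2}(Y^j,S_j)\le C\,\Gamma_j^{\kappa\varepsilon_k^2}(Y^j,Y_j).$$
The gap at $\tau_k$ and the two boundary terms are controlled by (16). The penalties have a favourable sign. Thus
$$\mathbb E\big[\Psi_{\tau_k}(Y^{\tau_k})-\Psi_{\tau_{k-1}}(Y^{\tau_{k-1}})\big]\le C\,\mathbb E\big[1_{\{\tau_{k-1}<\tau_k\}}\big(\lambda\varepsilon_k+\Delta+A_k(Y)\big)\big].$$
On $\{\tau_{k-1}<\tau_k\}$ we have $\varepsilon_k\le\varepsilon+2\Delta$. Also $A_k\le\lambda^7\varepsilon_k+C\lambda N1_{\mathcal A}$. So the right side is at most
$$C\lambda^7(\varepsilon+\mathbb E\Delta)+C\lambda N\,\mathbb P[Y\in\mathcal A].$$
We sum over the at most $2\lambda$ values of $k$. The remaining increment of $\Psi$, from $\tau_{n'}$ to $N$, is at most $2\cdot1_{\{\Delta>\varepsilon_{n'}\}}\le C\Delta$. Since $\Psi_0=w$ and $\Psi_N(Y)=\psi(a^*(Y),Y)$, the assertion follows. □

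We now return to the stochastic program.

**Theorem 2.** *Let Assumptions 1.1 and 1.2 hold. There are $\gamma,\varepsilon_0>0$, depending only on $d,\mu,\sigma,z_0,r$, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is a decision $x^\varepsilon$, feasible for every path, such that all approximations $\tilde{\boldsymbol\xi}$ satisfy*
$$\mathbb E\,\varphi(x^\varepsilon(\tilde{\boldsymbol\xi}),\tilde{\boldsymbol\xi})\le v(\boldsymbol\xi)+L\log^\gamma(1/\varepsilon)\,\big(\varepsilon+\delta(\boldsymbol\xi,\tilde{\boldsymbol\xi})\big).$$

*Proof.* **Step 1: removing the constraints.** An action is a pair $a_t=(\omega_t,y_t)$ with $|\omega_t|\le\lambda$ and $y_t\in\mathbb R^m$. Define $x(a)$ by successively projecting $y_t$ onto $M_t(x_{t-1},\omega^t)$. Polyhedra with a fixed matrix depend Lipschitz continuously on the right-hand side, as long as they are nonempty (Walkup and Wets, 1969). So $x(a)$ is continuous in $a$. Put $\bar L=L\lambda^{r+1}$ and
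$$\hat\psi(a,\xi)=\min\big\{1,\ \varphi(x(a),\omega)/\bar L+\|\xi-\omega\|\big\}.$$
This function is continuous, $1$-Lipschitz in $\xi$, and takes values in $[-1,1]$ by (1). The vector $R(a,\xi)=R(x(a),\omega,\xi)$ is feasible for $\xi$. By (1) and (2),
$$\varphi(R(a,\xi),\xi)\le\bar L\hat\psi(a,\xi)+2L\|\xi\|^{r+1}1_{\{\|\xi\|>\lambda\}}.\tag{18}$$

Take a feasible decision for $\boldsymbol\xi$ with expected cost at most $v(\boldsymbol\xi)+L\varepsilon$. Use it as $y$, and let $\omega_t$ be the projection of $\xi_t$ onto the ball of radius $\lambda$. Where $\|\boldsymbol\xi\|\le\lambda$, the resulting value of $\bar L\hat\psi$ is at most the cost of that decision. The complement contributes at most $L\cdot\mathrm{negl}$ to the difference, by (1) and (7). Round the actions to sufficiently fine finite grids. Dominated convergence then gives a finite-valued nonanticipative control $a^\circ$ with
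$$\bar L\,\mathbb E\hat\psi(a^\circ(\boldsymbol\xi),\boldsymbol\xi)\le v(\boldsymbol\xi)+3L\varepsilon.\tag{19}$$
From now on only the finitely many values of $a^\circ_t$ are admitted at stage $t$.

**Step 2: grouping the stages.** Put $\bar q=\lceil\varepsilon^2T\rceil$, $h=\bar q/T$ and $N=\lfloor T/\bar q\rfloor$. Then $\varepsilon^2\le h\le1$ and $Nh\le1$. Merge the stages $t$ with $\lfloor t/\bar q\rfloor=i$ into a single stage $i$, and define
$$(\iota\eta)_t=\eta_{\lfloor t/\bar q\rfloor},\qquad\psi(a,\eta)=\hat\psi(a,\iota\eta).$$
This is a control problem of the type considered above. Its value $w$ and the chain $S$ satisfy
$$\mathbb E\|\boldsymbol\xi-\iota S\|\le C\lambda\varepsilon,\qquad w\le\mathbb E\hat\psi(a^\circ(\boldsymbol\xi),\boldsymbol\xi)+C\lambda\varepsilon.\tag{20}$$

Both bounds are trivial if $\bar q=1$. Otherwise $h\le2\varepsilon^2$, and the first bound follows from (7) by a union bound over the intervals of length $h$.

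For the second bound, let $W'$ follow an independent Brownian motion on $[0,h]$, and put $W'_{h+u}=W'_h+W_u$. Let $Z'$ be the diffusion driven by $W'$, and let $\boldsymbol\xi'_t=Z'_{t/T}$. Then $\boldsymbol\xi'$ has the law of $\boldsymbol\xi$. The actions of $a^\circ(\boldsymbol\xi')$ in the merged stage $i$ depend on $W$ only up to time $ih$, so they form an adapted control. By (7),
$$\mathbb E\sup_{u\le1}|Z'_{u+h}-Z_u|\le C\,\mathbb E|Z'_h-z_0|\le C\varepsilon .$$
Together with the same union bound for $Z'$, this gives $\mathbb E\|\boldsymbol\xi'-\iota S\|\le C\lambda\varepsilon$. Hence
$$w\le\mathbb E\psi(a^\circ(\boldsymbol\xi'),S)\le\mathbb E\hat\psi(a^\circ(\boldsymbol\xi'),\boldsymbol\xi')+C\lambda\varepsilon,$$
which proves (20).

**Step 3: the decision.** Let $\mathcal A$ be the set from Proposition 4.1. Given an approximation at distance $\delta$, apply the rule of Theorem 1 to $O_i=\tilde{\boldsymbol\xi}_{i\bar q}$, and put $a=a^*(Y)$. The processes $O$ and $Y$ are adapted, since $U$ and the seed are independent of $W$. We have
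$$\hat\psi(a,\tilde{\boldsymbol\xi})\le\psi(a,Y)+2(1\wedge\|Y-S\|)+\|\iota S-\boldsymbol\xi\|+\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|.$$
Theorem 1, Proposition 4.1, (19), (20) and $N\le\varepsilon^{-2}$ now give
$$\bar L\,\mathbb E\hat\psi(a,\tilde{\boldsymbol\xi})\le v(\boldsymbol\xi)+C\bar L\lambda^{\beta+12}(\varepsilon+\delta).$$

Where $\|\tilde{\boldsymbol\xi}\|>\lambda$, either $\|\tilde{\boldsymbol\xi}\|\le2\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|$, or $\lambda<\|\tilde{\boldsymbol\xi}\|\le2\|\boldsymbol\xi\|$. Therefore
$$\mathbb E\big[\|\tilde{\boldsymbol\xi}\|^{r+1};\ \|\tilde{\boldsymbol\xi}\|>\lambda\big]\le2\delta+\mathrm{negl}.$$
By (18), the randomized decision $R(a,\tilde{\boldsymbol\xi})$ satisfies the asserted bound with $\gamma=\beta+r+14$.

Finally, for each input path let $x^\varepsilon$ be the mean of this decision over the seed. It is a finite convex combination of feasible vectors, so it is feasible. It is Borel and nonanticipative, and it does not depend on the choice of approximation. By convexity of $\varphi$, averaging does not increase the cost. □

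## 5 Stability

**Theorem 3.** *Let Assumptions 1.1 and 1.2 hold. There is a constant $\gamma$, depending only on $d,\mu,\sigma,z_0,r$, such that for every $T$ and every approximation $\tilde{\boldsymbol\xi}$ with $\delta=\delta(\boldsymbol\xi,\tilde{\boldsymbol\xi})>0$,*
$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le\gamma L\,\delta\log^\gamma(e+1/\delta).\tag{21}$$
*Moreover, let $\tilde x$ be an $\eta$-optimal decision for $\tilde{\boldsymbol\xi}$. Then $R(\tilde x(\tilde{\boldsymbol\xi}),\tilde{\boldsymbol\xi},\boldsymbol\xi)$ is feasible for $\boldsymbol\xi$, and its expected cost exceeds $v(\boldsymbol\xi)$ by at most $\eta$ plus the right side of* (21).

*Proof.* Theorem 2 with $\varepsilon=\min\{\delta,\varepsilon_0\}$ gives
$$v(\tilde{\boldsymbol\xi})\le v(\boldsymbol\xi)+CL\,\delta\log^\gamma(e+1/\delta).$$
Conversely, for almost every value of $U$, the repaired decision $R(\tilde x(\tilde{\boldsymbol\xi}),\tilde{\boldsymbol\xi},\boldsymbol\xi)$ is a feasible nonanticipative function of $\boldsymbol\xi$. Its expected cost is therefore at least $v(\boldsymbol\xi)$. By (2), this cost is at most $v(\tilde{\boldsymbol\xi})+\eta+L\delta$. Combining these bounds and enlarging $\gamma$ proves the second assertion. Letting $\eta\to0$ proves (21). □

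For example, rounding all observations to a grid of mesh $\delta$ changes the optimal value by at most $L\delta$ times a constant and a power of $\log(e+1/\delta)$, however many stages there are. The result also transfers to some processes that are neither Markovian nor time-homogeneous.

**Corollary 5.1.** *Let $\Theta$ be a bijection of the path space. Suppose that $\Theta$ and $\Theta^{-1}$ are nonanticipative and $K$-Lipschitz, and that $\|\Theta(0)\|,\|\Theta^{-1}(0)\|\le K$. Then Theorems 2 and 3 hold for the process $\Theta(\boldsymbol\xi)$, with constants that depend also on $K$. In particular, they hold uniformly in $T$ for*
$$\boldsymbol\xi_{t+1}=\boldsymbol\xi_t+T^{-1}\mu_t(\boldsymbol\xi^t)+\Sigma\,(W_{(t+1)/T}-W_{t/T}),\qquad\boldsymbol\xi_0=z_0,$$
*if $\Sigma$ is a fixed invertible matrix and both $|\mu_t(0)|$ and the Lipschitz constants of $\mu_t$ are bounded uniformly in $t$ and $T$.*

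*Proof.* Compose the data of the program with $\Theta$, and the approximation with $\Theta^{-1}$. Optimal values are unchanged, while $L$ and $\delta$ change by factors depending only on $K$ and $r$. In the example, the recursion maps the sampled path of $z_0+\Sigma W$ to $\boldsymbol\xi$. This map has the required properties by the discrete Gronwall inequality. □

**Remark 5.2.** The exponent of $\delta$ in (21) is optimal. Indeed, let $\varphi$ be the first coordinate of $\xi_T$ and shift that coordinate by $\delta$. We have not optimized the power of the logarithm, and we do not know whether the logarithm can be removed. Degenerate diffusions and general time-dependent diffusion coefficients are not covered. The decision $x^\varepsilon$ is defined through recourse functions, and we do not claim that it can be computed efficiently.

## Appendix

The first example shows that Lipschitz continuous conditional distributions do not give stability uniformly in $T$.

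**Example A.1.** Let $T\ge2$ and $\boldsymbol\xi_t=(u_t,w_t)$, with $\boldsymbol\xi_0=0$ and $w_1=0$. Let $u_1,\dots,u_T$ be independent and uniform on $\{-1/T,1/T\}$. Put $w_{t+1}=\operatorname{sgn}(u_t)\beta_t$, where the $\beta_t$ are Bernoulli variables with mean $1/T$, independent of each other and of $u$.

The conditional law of the entire future depends only on $u_t$. Its two possible values have Wasserstein distance at most $2/T$ in the maximum norm. It is thus $1$-Lipschitz in the history, and the process is bounded.

Take $x_t\in[-1,1]$ and
$$\varphi(x,\xi)=\max_{1\le t<T}\big(|w_{t+1}|-x_tw_{t+1}\big).$$
Assumption 1.2 holds with $L=2$ and $r=0$. The decision $x_t=\operatorname{sgn}u_t$ shows that $v(\boldsymbol\xi)=0$.

The approximation $\tilde{\boldsymbol\xi}_t=(0,w_t)$ has distance $\delta=1/T$. At the first $t$ with $w_{t+1}\ne0$, the sign of $w_{t+1}$ is symmetric and independent of $\tilde{\boldsymbol\xi}^t$. Hence
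$$v(\tilde{\boldsymbol\xi})\ge1-(1-1/T)^{T-1}\ge1/2 .$$

The second example shows that (21) cannot be derived by bounding the nested distance. Bartl et al. (2025, Appendix C) note a related effect for random walks.

**Example A.2.** Let $d=1$, $Z=W$ and $r=0$. Let $T$ be even, and put $\tilde{\boldsymbol\xi}_t=\boldsymbol\xi_{2\lfloor t/2\rfloor}$. Then $\delta\le C\sqrt{\log T/T}$.

The nested distance is an infimum over bicausal couplings of the two laws. Under any such coupling both processes are martingales in their joint filtration. Only $T/2$ increments of $\tilde{\boldsymbol\xi}$ are nonzero, so
$$\mathbb E[\boldsymbol\xi_T\tilde{\boldsymbol\xi}_T]\le\frac T2\sqrt{\frac1T}\sqrt{\frac2T}=\frac1{\sqrt2}.$$
Thus $\Delta=\boldsymbol\xi_T-\tilde{\boldsymbol\xi}_T$ satisfies $\mathbb E\Delta^2\ge2-\sqrt2$ and $\mathbb E\Delta^4\le48$. Hölder's inequality gives $\mathbb E|\Delta|>1/16$. The nested distance is therefore at least $1/16$ for every even $T$, although the right side of (21) tends to zero for fixed $L$.
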